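\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\Aq}{\mathcal{A}_q}
\newcommand{\Z}{\mathbb{Z}}

\title{The secrecy capacity of almost affine codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-party wire-tap channel of type II over a fixed alphabet of size $q$, when the messages are encoded by disjoint almost affine codes with a common matroid. If $q$ is not a prime power, we bound the relative profiles of every pair of almost affine codes, and show that every such scheme of positive rate leaks a positive fraction of the message to an intruder who taps a positive fraction $\alpha$ of the symbols. The secrecy capacity of these schemes is therefore $1-\alpha$ if $q$ is a prime power, and $0$ otherwise.
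\end{abstract}

\section{Introduction}

The wire-tap channel of type II goes back to Ozarow and Wyner~\cite{OW}. A message is encoded, with randomness but with no key, as a word of length $n$, and an intruder reads $\mu$ positions of his own choice. If $\mu=\alpha n$, cosets of linear codes allow about $(1-\alpha)n$ message symbols to be sent with negligible leakage. Wei~\cite{wei} expressed the leakage of a given linear code through generalized Hamming weights. The two-party version, where part of the message is known to the intruder beforehand, is due to Luo, Mitrpant, Han Vinck and Chen~\cite{LMVC}. It is governed by relative weights of pairs of linear codes, whose asymptotics are studied in~\cite{GMMMR}.

The almost affine codes of Simonis and Ashikhmin~\cite{SA} have a matroid, as linear codes do, but they exist over every alphabet. Johnsen and Verdure built a wire-tap scheme from any such code in~\cite{JV1}, and treated the two-party case in~\cite{JV2}. Their main theorem concerns an intruder who knows a set $X$ of message symbols. After $\mu$ taps he knows at worst $\Delta_\mu$ symbols, where
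\begin{equation}\label{eq:JV}
\Delta_\mu=|X|+j\iff\sigma_j\leqslant\mu<\sigma_{j+1},
\end{equation}
and $(\sigma_j)$ is a profile of a pair of almost affine codes. This does not say how large the $\sigma_j$ can be, so it leaves open how secure the scheme can be made.

In this paper we show that the answer depends on the arithmetic of the alphabet size $q$. Let $s$ be the number of message symbols that the intruder does not know beforehand. If $q$ is not a prime power, there is a constant $b$, depending only on $q$, such that for every code, every $X$ and every $\mu$,
\[
\Delta_\mu\geqslant|X|+\left\lfloor s\left(\frac{\mu}{2n}\right)^b\right\rfloor .
\]
A similar bound holds for any scheme made of disjoint almost affine codes with a common matroid, with any message distribution and any side information. This is our main result, Theorem~\ref{main}. Together with the classical linear construction, it gives the secrecy capacity of these schemes for every $q$. We also find that asymptotically good almost affine codes exist over a fixed alphabet if and only if its size is a prime power. Our value of $b$ is very large, and we do not determine the best one.

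Two lines of earlier work are close to ours. The first concerns the alphabets over which a matroid can be represented. Mat\'u\v s~\cite{Mat} related such representations to groups, and gave individual matroids that force $q$ to be a power of a given prime. Complete descriptions have recently been found for $q=4,5,6$, see~\cite{BBFM,KK4,KK5}. The second concerns minor-closed classes of linear codes. Kashyap~\cite{Kas} showed that graphic and almost-graphic codes are not asymptotically good. Nelson and van Zwam~\cite{NZ} extended this to each minor-closed class over a finite field that omits some code over the prime field, using a structure theorem announced in~\cite{GGW}.

We do not use that structure theorem, and our matroids need not be representable over any field. We do borrow from it the idea that high connectivity should rule out large graphic and cographic parts occurring together. To prove what we need of this, we use the linking method of Geelen and Nelson~\cite{GN}.

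Section~\ref{prel} collects known material. In Section~\ref{struct} we show that, when $q$ is not a prime power, the matroid of an almost affine code has small sets of large nullity. In Section~\ref{wire} we apply this to the wire-tap channel, and end with an example.

\section{Matroids, minors and almost affine codes}\label{prel}

Nothing in this section is new. Our references are~\cite{O} for matroids and~\cite{SA} for almost affine codes.

\subsection{Matroids and minors}

Let $M=(E,r)$ be a matroid, with dual $M^*=(E,r^*)$. The nullity of $Y\subset E$ is $\nu(Y)=|Y|-r(Y)$, and the corank of $M$ is $\nu(E)$. The nullity $\nu^*$ of $M^*$ satisfies $\nu^*(E\setminus Y)=r(E)-r(Y)$. A point is a flat of rank $1$.

We put $\sqcap(Y,Z)=r(Y)+r(Z)-r(Y\cup Z)$, which is monotone in both arguments. The connectivity function is
\begin{equation}\label{eq:lambda}
\lambda(Z)=\sqcap(Z,E\setminus Z)=r(Z)+r^*(Z)-|Z|=|Z|-\nu(Z)-\nu^*(Z).
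\end{equation}
It is symmetric and submodular, and it is the same for $M$ and $M^*$. If $N$ is a minor of $M$, then
\[
0\leqslant\lambda_M(Z)-\lambda_N(Z\cap E(N))\leqslant|E\setminus E(N)|.
\]
If moreover $Z\subset E(N)$, then
\begin{equation}\label{eq:same}
r_N(Z)=r_M(Z)\ \Longrightarrow\ N|Z=M|Z.
\end{equation}

A \emph{$t$-clique} is a copy of the cycle matroid $M(K_{t+1})$, which has rank $t$. We label its vertices $0,\dots,t$, and call the basis $\{01,\dots,0t\}$ its star. A \emph{$t$-coclique} is the dual of a $t$-clique.

We quote the following results as they are stated in~\cite[Theorems 1.2, 2.1, 2.2, 2.4 and Lemma 5.2]{GN}. In all of them $q\geqslant2$ is an arbitrary integer.

\begin{theorem}[Kung; Geelen and Whittle]\label{dense}
A matroid $M$ with no $U_{2,q+2}$-minor has at most $q^{r(M)}$ points. For each $t$ there is a constant $\gamma(q,t)$ such that $M$ has a $t$-clique minor whenever it has more than $\gamma(q,t)\,r(M)$ points.
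\end{theorem}

\begin{theorem}[Geelen, Kabell, Kung and Whittle]\label{growth}
Consider a minor-closed class of matroids that omits $U_{2,q+2}$ and, for each finite field, omits a matroid representable over that field. Its members of rank $u$ have $O(u^2)$ points.
\end{theorem}

\begin{theorem}[Tutte's linking theorem]\label{tutte}
For disjoint $Z,P\subset E$ there is a minor $N$ of $M$ on $Z\cup P$ with $N|Z=M|Z$, $N|P=M|P$ and
\[\lambda_N(Z)=\min\{\lambda_M(Z'),\ Z\subset Z'\subset E\setminus P\}.\]
\end{theorem}

\begin{lemma}[Geelen and Nelson]\label{biclique}
Let $m>h\geqslant0$, and let $m'$ be large enough in terms of $q,m,h$. Suppose that $M$ has no $U_{2,q+2}$-minor, that $J\subset Z\subset E$ and $K\subset E$, that $\sqcap(Z,K)\leqslant h$, and that $(M/J)|K\cong M(K_{m',m'})$. Then $M|(K\setminus Z)$ has an $M(K_{m,m})$-restriction.
\end{lemma}

\subsection{Almost affine codes}

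Let $A$ be an alphabet of size $q\geqslant2$, and let $E=\{1,\dots,n\}$.

\begin{definition}
A nonempty code $C\subset A^E$ is almost affine if $r_C(Y)=\log_q|C_Y|$ is an integer for all $Y\subset E$, where $C_Y$ is the projection of $C$ to $Y$. Its dimension is $k=r_C(E)$, and its matroid is $M_C=(E,r_C)$. We write $\Aq$ for the class of these matroids.
\end{definition}

By~\cite{SA}, exactly $q^{k-r_C(Y)}$ codewords agree with a given codeword on $Y$. On $E\setminus Y$ they form an almost affine code with matroid $M_C/Y$. Hence $\Aq$ is minor-closed.

\begin{lemma}\label{lines}
If $M\in\Aq$, then neither $M$ nor $M^*$ has a $U_{2,q+2}$-minor.
\end{lemma}

\begin{proof}
In a code with matroid $U_{2,q+2}$, count the words that agree somewhere with a given word. In a code with matroid $U_{q,q+2}$, the minimum distance is $3$, and we use the Hamming bound. Both give $1+(q+2)(q-1)\leqslant q^2$, which is false.
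\end{proof}

A pair $(D,C)$ consists of two almost affine codes $C\subset D\subset A^E$. By~\cite{JV2}, $\rho=r_D-r_C$ is the rank function of a demi-matroid. That is, $\rho(\emptyset)=0$, and adding an element raises $\rho$ by $0$ or $1$. The profile of the pair is
\[\sigma_j=\min\{|Y|,\ \rho(Y)=j\},\qquad 0\leqslant j\leqslant\rho(E).\]

\section{Matroids of codes over non-prime-power alphabets}\label{struct}

Throughout this section, $q$ is not a prime power, and all constants depend only on $q$. We first use this assumption to restrict the extensions of a clique. We deduce that a well connected member of $\Aq$ cannot display a large clique and a large coclique together. It follows that members of $\Aq$ of large rank and corank are far from uniform, and a sampling argument then gives small sets of large nullity.

\subsection{Extensions of cliques}

The group in the next proof is well known, see~\cite{Mat}. We derive it for completeness.

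\begin{lemma}\label{extension}
There is an integer $c\geqslant 2$ with the following property. If $M\in\Aq$, $M|R$ is a clique, and $e$ is in the closure of $R$, then $e$ is spanned by at most $c$ elements of the star of $R$.
\end{lemma}

\begin{proof}
We may assume that $e\notin R$, that $R$ has rank $m\geqslant3$, and that $M$ has ground set $R\cup\{e\}$. Take a code with matroid $M$. Its words are parametrized by their values $\bm x=(x_1,\dots,x_m)\in A^m$ on the star. Write $f(\bm x)$ for the symbol in position $e$.

Exactly $q$ words agree with a fixed word on all edges avoiding the vertex $0$, and each $x_i$ takes all values on these words. After relabelling the symbols in each position, they are the constant vectors $\bm x$.

Let $i,j\geqslant1$ be distinct. Since $\{0i,0j,ij\}$ is a circuit, each value in position $ij$ amounts to a relation $x_j=\pi(x_i)$, where $\pi$ is a permutation of $A$. These $q$ permutations form a sharply transitive set $\Pi_{ij}$ containing the identity. The positions $ij$ and $jl$ determine the position $il$, so $\Pi_{jl}\Pi_{ij}\subset\Pi_{il}$ for distinct $i,j,l$. Hence all the $\Pi_{ij}$ are one and the same regular permutation group. We can thus identify $A$ with a group $G$ so that position $ij$ carries $x_i^{-1}x_j$.

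For $S\subset\{1,\dots,m\}$ and $g\in G$, let $g_S$ be the map that multiplies $x_i$ on the left by $g$ for $i\in S$, and fixes the other $x_i$. We write $g_i$ for $g_{\{i\}}$. For $S\neq\emptyset$, the edges with both ends or no end in $S$ form a set $H_S$ of rank $m-1$. The $q$ words that agree with $\bm x$ on $H_S$ are the $g_S\bm x$. Call $S$ \emph{neutral} if $H_S$ spans $e$. Then:
\begin{itemize}
\item if $S$ is neutral, $f(g_S\bm x)=f(\bm x)$ for all $g$ and all $\bm x$;
\item otherwise $H_S\cup\{e\}$ is spanning, so $f(g_S\bm x)\neq f(\bm x)$ for all $g\neq1$ and all $\bm x$.
\end{itemize}
The edge $0i$ is in the fundamental circuit of $e$ with respect to the star exactly when $\{i\}$ is not neutral. Suppose that there are more than $c$ such indices. If $c$ is large, Ramsey's theorem gives a set $W$ of $q+1$ of them such that the neutrality of a subset of $W$ depends only on its size.

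Fix $\bm x$, an element $g\neq1$, and a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_q\subsetneq W$. Two of the $q+1$ symbols $f(g_{S_u}\bm x)$ are equal, so some difference $S_v\setminus S_u$ is neutral. Thus for some $d$ with $1\leqslant d\leqslant q$, all $d$-subsets of $W$ are neutral. For distinct $i,j\in W$, choose $S\subset W\setminus\{i,j\}$ of size $d-1$. For every $g\in G$, the function $f$ is invariant under
\[g_{S\cup\{i\}}\,(g^{-1})_{S\cup\{j\}}=g_i\,(g^{-1})_j.\]

Let $p$ be a prime dividing $q$, let $P\subset W$ have size $p$, and let $j\in P$. Applying this invariance for each $i\in P\setminus\{j\}$ gives
\[f(g_P\bm x)=f\big((g^p)_j\,\bm x\big)\qquad\text{for all }g\text{ and }\bm x.\]
Taking $g$ of order $p$ shows that $P$ is neutral. Then $f((g^p)_j\,\bm x)=f(\bm x)$ for every $g$. As $\{j\}$ is not neutral, $g^p=1$ for every $g\in G$. By Cauchy's theorem $q$ is a power of $p$, a contradiction.
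\end{proof}

From now on we fix an integer $h\geqslant c$ with $2^h-1>h^{3c}$.

\begin{lemma}\label{forbidden}
No $M\in\Aq$ has a partition $(R,S)$ of its ground set such that $M|R$ is an $h$-clique, $M/R$ is an $h$-coclique, and $S$ is independent in $M$.
\end{lemma}

\begin{proof}
The matroid $M/R$ has $2^h-1$ circuits, namely the cuts of $K_{h+1}$. Let $K$ be one of them, and let $e\in K$. In $M/(K\setminus\{e\})$ the set $R$ is still an $h$-clique, and it spans $e$. By Lemma~\ref{extension}, $K$ is dependent in $M/F$ for some $c$-subset $F$ of the star. Its proper subsets are independent in $M/R$, hence in $M/F$. So $K$ is a circuit of $(M/F)|S$.

As $S$ is independent in $M$, the matroid $(M/F)|S$ has corank at most $c$. Its circuits are the complements of the hyperplanes of its dual, so there are at most $|S|^c\leqslant h^{2c}$ of them. There are at most $h^c$ choices of $F$. Hence $2^h-1\leqslant h^{3c}$, a contradiction.
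\end{proof}

\subsection{Cliques and cocliques}

\begin{definition}
Let $M$ have a clique or coclique minor with ground set $Q$, where $|Q|>3h^2$. A set $Z$ is \emph{$Q$-small} if $|Z\cap Q|\leqslant h^2$. A set $W$ is \emph{$j$-linked to $Q$} if $\lambda(Z)\geqslant j$ for every $Q$-small set $Z\supset W$.
\end{definition}

The next lemma records standard properties of the tangle of a clique.

\begin{lemma}\label{small}
In this situation the following hold.
\begin{enumerate}
\item[(a)] If $\lambda(Z)\leqslant h$, then $Z$ or its complement is $Q$-small.
\item[(b)] Let $W$ be $Q$-small and $j$-linked to $Q$, with $\lambda(W)=j\leqslant h$. Among the $Q$-small sets $Z\supset W$ with $\lambda(Z)\leqslant j$ there is one, $W^+$, that contains all the others, and it is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
One of the edge sets $Q\cap Z$ and $Q\setminus Z$ connects all vertices of the complete graph. The other then has rank at most $\lambda(Z)\leqslant h$ in that graph, so it has at most $\binom{h+1}2\leqslant h^2$ edges. This proves (a).

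Since $|Q|>3h^2$, it follows from (a) that a union $Z$ of two $Q$-small sets is $Q$-small whenever $\lambda(Z)\leqslant h$. If $Z_1,Z_2$ are as in (b), then $\lambda(Z_1\cap Z_2)\geqslant j$, so $\lambda(Z_1\cup Z_2)\leqslant j$ by submodularity. Thus these sets are closed under unions, and $W^+$ exists. It is closed because adding an element of its closure does not increase $\lambda$.
\end{proof}

The following is a version of the linking lemma in~\cite[Section 8]{GN}. We prove the form that we need, following the method of that paper.

\begin{lemma}\label{link}
There is an integer $t$, with $\binom{t+1}2>3h^2$, such that the following holds. Let $M$ have no $U_{2,q+2}$-minor, and a clique minor of rank at least $t$ on $Q$. Let $Z$ be $Q$-small and $h$-linked to $Q$, with $\lambda(Z)=h$. Then $M$ has a minor $M'$ on a disjoint union $Z\cup R$ such that $M'|Z=M|Z$, $M'|R$ is an $h$-clique, and $\lambda_{M'}(Z)=h$.
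\end{lemma}

\begin{proof}
We may take $M$ minor-minimal subject to the hypotheses, with $Q$ and $M|Z$ fixed. Suppose that some element $e$ is outside $Z^+\cup Q$. Let $N$ be one of $M/e$ and $M\setminus e$ that retains the clique minor. Since $Z^+$ is closed, $N|Z=M|Z$. If a $Q$-small set $Z'\supset Z$ had $\lambda_N(Z')<h$, then $\lambda_M(Z'\cup\{e\})\leqslant h$, and $e$ would be in $Z^+$. So $N$ satisfies the hypotheses, against minimality. Hence $E=Z^+\cup Q$, and the clique is $(M/J)|Q$ for some $J\subset Z^+$.

Put $m=(h+1)^2$. If $t$ is large, $Q\setminus Z^+$ contains a large complete bipartite graph $K$, and $\sqcap(Z^+,K)\leqslant h$. Lemma~\ref{biclique} gives $P\subset Q\setminus Z^+$ with $M|P\cong M(K_{m,m})$. As $|P|>h^2$, Lemma~\ref{small}(a) shows that a set disjoint from $P$ with $\lambda<h$ is $Q$-small. Such a set cannot contain $Z$. Theorem~\ref{tutte} therefore gives a minor $M_1$ on $Z\cup P$, with the same restrictions to $Z$ and $P$, and with $\lambda_{M_1}(Z)=h$.

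A perfect matching of $K_{m,m}$ has nullity at most $h$ in $M_1/Z$. Split it into $h+1$ matchings of size $h+1$. One of them, say $I$, is independent in $M_1/Z$. So $M_2=M_1/I$ satisfies $M_2|Z=M|Z$ and $\lambda_{M_2}(Z)=h$. In the graph $K_{m,m}/I$, with edge set $P'=P\setminus I$, each of the $h+1$ contracted vertices is adjacent to all other vertices. Let $R$ be an $h$-clique on the contracted vertices.

Let $Z\subset Z'\subset E(M_2)\setminus R$. If $P'\setminus Z'$ spans $P'$, then $\lambda_{M_2}(Z')\geqslant\sqcap_{M_2}(Z,P')=h$. Otherwise some vertex is not connected to $R$ by $P'\setminus Z'$. All its edges to the vertices of $R$ are then in $Z'$, so $Z'$ spans $R$, and again $\lambda_{M_2}(Z')\geqslant h$. Theorem~\ref{tutte}, applied to $Z$ and $R$ in $M_2$, gives $M'$.
\end{proof}

Put $T=2h^2+(h+1)(t+1)$.

\begin{proposition}\label{notboth}
Let $M\in\Aq$ satisfy
\begin{equation}\label{eq:conn}
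\lambda(Z)\geqslant\tfrac13\min(|Z|,|E\setminus Z|)\quad\text{for all }Z\subset E.
\end{equation}
Then there is no $F\subset E$ such that $M|F$ has a $T$-clique minor and $M/F$ has a $T$-coclique minor.
\end{proposition}

\begin{proof}
Suppose that there is. Write the clique as $(M/I)|P$, where $I\cup P\subset F$ spans $F$. Write the coclique as $(M/(F\cup J))|Q$, where $J$ is independent in $M/F$. Then $M_0=(M/(I\cup J))|(P\cup Q)$ has the clique as $M_0|P$ and the coclique as $M_0/P$.

Take a chain of minors from $M$ to $M_0$, removing one element at a time. For $N$ in this chain, call $Z\subset E(N)$ \emph{splitting} if $Z$ is $P$-small and $E(N)\setminus Z$ is $Q$-small. Let $\kappa(N)$ be the least value of $\lambda_N$ on a splitting set. By~\eqref{eq:conn}, $\kappa(M)\geqslant(\binom{T+1}2-h^2)/3\geqslant h$. Each step of the chain lowers $\kappa$ by at most $1$.

We claim that $M$ has a minor $N_1$ with disjoint sets $R$ and $Q_1$ such that
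\begin{itemize}
\item $N_1|R$ is an $h$-clique,
\item $N_1$ has a coclique minor of corank at least $t$ on $Q_1$,
\item $R$ is $h$-linked to $Q_1$ in $N_1$.
\end{itemize}

\emph{Case 1: $\kappa(M_0)\geqslant h$.} Take $N_1=M_0$ and $Q_1=Q$. Here $P$ is $h$-linked to $Q$. For $j=0,\dots,h$ we construct a $j$-clique $R_j\subset P$, containing the vertex $0$, that is $j$-linked to $Q$. Start with $R_0=\emptyset$. Given $R_j$ with $j<h$, we have $\lambda(R_j)\leqslant r(R_j)=j$, so $\lambda(R_j)=j$ and Lemma~\ref{small}(b) applies. The closed set $R_j^+$ does not contain $P$, so it misses an edge $0v$ of the star. Let $R_{j+1}$ be the clique obtained by adding the vertex $v$. It is not contained in $R_j^+$, so it is $(j+1)$-linked to $Q$. Finally take $R=R_h$.

\emph{Case 2: $\kappa(M_0)<h$.} Some $N$ in the chain has $\kappa(N)=h$. Let $Z$ be splitting, with $\lambda_N(Z)=h$. Every $P$-small set containing $Z$ is splitting, so $Z$ is $h$-linked to $P$. Lemma~\ref{link} gives a minor $N_1$ on $Z\cup R$ in which $R$ is an $h$-clique, $N_1|Z=N|Z$ and $\lambda_{N_1}(Z)=h$. By~\eqref{eq:lambda} and~\eqref{eq:same} we also have $N_1^*|Z=N^*|Z$. Hence
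\begin{equation}\label{eq:agree}
\lambda_{N_1}(W)=\lambda_N(W)\quad\text{for all }W\subset Z.
\end{equation}

Let $N'$ be a contraction of $N^*$ in which $Q$ is a $T$-clique restriction. The edges of $Q\setminus Z$ cover at most $2h^2$ vertices. So $Q\cap Z$ contains $h+1$ vertex-disjoint $t$-cliques, whose union has rank $(h+1)t$ in $N'$. Contracting $E(N')\setminus Z$ lowers this rank by at most $\lambda_N(Z)=h$. Thus one of these $t$-cliques, say $Q_1$, keeps its rank, and by~\eqref{eq:same} it remains a clique. It is a minor of $N^*/(E(N)\setminus Z)=(N|Z)^*$. So $N_1$ has a $t$-coclique minor on $Q_1$.

Let $W$ be the complement in $N_1$ of a $Q_1$-small set containing $R$. Then $W\subset Z$ and $|W\cap Q|>h^2$. If $\lambda_{N_1}(W)<h$, then~\eqref{eq:agree} and Lemma~\ref{small}(a) show that $W$ is splitting in $N$, against $\kappa(N)=h$. So $R$ is $h$-linked to $Q_1$, and the claim is proved.

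In both cases $\lambda_{N_1}(R)=h$, since $R$ is $Q_1$-small and has rank $h$. By Lemma~\ref{lines} we may apply Lemma~\ref{link} to the set $R$ in $N_1^*$. We obtain a minor $N_2$ of $N_1$ on $R\cup S$ such that $N_2^*|S$ is an $h$-clique and $\lambda_{N_2}(R)=h$. So $N_2/R$ is an $h$-coclique. As $\lambda_{N_2}(S)=h=r^*_{N_2}(S)$, equation~\eqref{eq:lambda} shows that $S$ is independent in $N_2$. As $r_{N_2}(R)\geqslant\lambda_{N_2}(R)=h$, the set $R$ is still an $h$-clique by~\eqref{eq:same}. This contradicts Lemma~\ref{forbidden}.
\end{proof}

\subsection{Small sets of large nullity}

\begin{definition}
The defect of a matroid $M$ is
\[\delta(M)=\max_{Y\subset E}\min\big(\nu(Y),\,r(E)-r(Y)\big).\]
\end{definition}

The matroids of defect $0$ are the uniform ones. The defect is invariant under duality and does not increase under deletion, so it does not increase under taking minors. If $|Y|\leqslant r(E)$, then $\nu(Y)\leqslant\delta(M)$.

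\begin{lemma}\label{cliques}
For each $u$ there is a constant $a(u)$ with the following property. Let $d\geqslant1$ be an integer. A matroid with no $U_{2,q+2}$-minor, with defect at most $d$, and with rank and corank at least $a(u)d$, has a $u$-clique minor.
\end{lemma}

\begin{proof}
Let $a=a(u)\geqslant3$. Contract an independent set to bring the rank down to $2d+1$. At least $ad$ elements remain. A set of rank at most $d$ now has nullity at most $d$, so it has at most $2d$ elements. If there are $\varepsilon$ points, then $\lceil\varepsilon/d\rceil$ such sets cover the ground set, and $ad\leqslant2(\varepsilon+d)$. Thus $\varepsilon\geqslant\frac{a-2}6(2d+1)$. For large $a$, Theorem~\ref{dense} applies.
\end{proof}

\begin{proposition}\label{defect}
There is an integer $L$ such that, for all integers $d\geqslant1$, every $M\in\Aq$ of rank and corank at least $Ld$ has $\delta(M)>d$.
\end{proposition}

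\begin{proof}
Let $L\geqslant18$ be large, and suppose that $\delta(M)\leqslant d$. Passing to a minor, we may assume that the rank and the corank both equal $m=Ld$. We find a minor that contradicts Proposition~\ref{notboth}.

Choose disjoint sets $I,J$, with $|I|+|J|$ as large as possible subject to
\[|I|+|J|\leqslant\min\big(m,\ 3\nu(I)+3\nu^*(J)\big).\]
Then $|I|+|J|\leqslant6d$. The minor $N=M/I\setminus J$ has rank and corank at least $m/2$. Let $Z\subset E(N)$ with $0<|Z|\leqslant m$. We have
\[\nu_N(Z)=\nu(I\cup Z)-\nu(I),\qquad\nu_N^*(Z)=\nu^*(J\cup Z)-\nu^*(J).\]
If $|Z|\leqslant12d$, both numbers are less than $|Z|/3$, since otherwise $Z$ could be added to $I$ or to $J$. If $|Z|>12d$, their sum is at most $|I|+|J|+2d\leqslant8d<2|Z|/3$. In either case $\lambda_N(Z)\geqslant|Z|/3$ by~\eqref{eq:lambda}. As $|E(N)|\leqslant2m$, the matroid $N$ satisfies~\eqref{eq:conn}.

Choose $T'\geqslant2$ with $\binom{T'+1}2-1>\gamma(q,T)(T'+1)$. Let $u=\binom{T'}2$, the rank of a $T'$-coclique. If $L\geqslant2a(T')$, then Lemma~\ref{cliques}, applied to $N^*$, shows that $N$ has a $T'$-coclique minor. Write it as $(N/S)|Q$, where $S$ is independent and $N/S$ has rank $u$.

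The matroid $N/S$ has at least $m/2$ elements and at most $q^u$ points. So it has a point $P$ with $|P|\geqslant m/(2q^u)$. Put $F=S\cup P$. Then $N|F$ has rank at least $m/2-u$ and corank $|P|-1$. For large $L$ both are at least $a(T)d$. By Lemma~\ref{cliques}, $N|F$ has a $T$-clique minor.

Let $e\in P$ be a non-loop of $N/S$, and let $N'=(N/S)|(Q\cup\{e\})$. If $e\in Q$, then $N'^*$ is a $T'$-clique, and otherwise $N'^*/e$ is one. In both cases $N'^*\setminus e$ is simple, has rank at most $T'+1$, and has at least $\binom{T'+1}2-1$ elements. By Theorem~\ref{dense} it has a $T$-clique minor. Hence $N/S/e$ has a $T$-coclique minor. This minor has no loops, and $N/F$ is obtained from $N/S/e$ by removing loops. So $N/F$ has a $T$-coclique minor, which contradicts Proposition~\ref{notboth}.
\end{proof}

Put $L'=L+1$ and $\eta=2^{-6L'-2}$.

\begin{lemma}\label{step}
Let $M$ have $n$ elements and corank $s$, and suppose that $M$ or $M^*$ is in $\Aq$. Then there is a set $Y$ with $|Y|\leqslant(1-\eta)n$ and $\nu(Y)\geqslant\lfloor s/L'\rfloor$.
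\end{lemma}

\begin{proof}
We may assume that $d=\lfloor s/L'\rfloor\geqslant1$, so that $s\leqslant2L'd$. Suppose that there is no such $Y$. Since $\nu(E\setminus W)=s-r^*(W)$, every $W$ with $r^*(W)\leqslant s-d$ has fewer than $\eta n$ elements. In particular $s/2\leqslant s-d<\eta n$, so $n>2s$.

Draw a uniformly random sequence of $2s$ distinct elements. Fix $s$ of its positions, and reveal their entries one by one. Call an entry bad if the entries revealed before it have rank at most $s-d$ in $M^*$ and span it in $M^*$. Given the past, an entry is bad with probability at most $\eta n/(n-s)\leqslant2\eta$. If the $s$ entries have rank at most $s-d$, then at least $d$ of them are bad. So the probability that some $s$ entries of the sequence have rank at most $s-d$ is at most
\[\binom{2s}s\binom sd(2\eta)^d\leqslant2^{6L'd}(2\eta)^d<1.\]

Hence there is a set $U$ of size $2s$, all of whose $s$-subsets have rank greater than $s-d$ in $M^*$. The matroid $M^*|U$ has rank greater than $s-d\geqslant Ld$, and corank at least $s$. Its subsets of size at most $s$ have nullity less than $d$, and its larger subsets $Y$ have $r^*(U)-r^*(Y)<d$. So its defect is less than $d$. This contradicts Proposition~\ref{defect}, applied to $M^*|U$ or to its dual.
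\end{proof}

\begin{theorem}\label{nullity}
Let $q$ not be a prime power. There is a constant $b=b(q)$ such that the following hold whenever $M$ has at most $n$ elements and corank $s$, and $M$ or $M^*$ is in $\Aq$.
\begin{enumerate}
\item[(a)] For $0<x\leqslant\frac12$ there is a set $Y$ with $|Y|\leqslant xn$ and $\nu(Y)\geqslant\lfloor sx^b\rfloor$.
\item[(b)] For $1\leqslant j\leqslant s$ there is a set $Y$ with $\nu(Y)=j$ and $|Y|\leqslant2n(j/s)^{1/b}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{step} to $M$, then to $M|Y$, and so on. After $i$ steps we have a set of size at most $(1-\eta)^in$ and nullity at least $\lfloor s/L'^{\,i}\rfloor$. Take
\[i=\lceil\eta^{-1}\ln(1/x)\rceil\leqslant(2+\eta^{-1})\ln(1/x).\]
This gives (a), with $b=(2+\eta^{-1})\ln L'$.

For (b), put $x=(j/s)^{1/b}$. Use (a) if $x\leqslant\frac12$, and take the whole ground set otherwise. Then remove elements until the nullity is exactly $j$.
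\end{proof}

The generalized Hamming weights of an almost affine code $C$ are $d_j=\min\{|Y|,\ \nu^*(Y)=j\}$, where $\nu^*$ is the nullity of $M_C^*$. The weight $d_1$ is the minimum distance~\cite{JV1}.

\begin{corollary}\label{good}
If $q$ is not a prime power, every almost affine code of length $n$ and dimension $k$ has $d_j\leqslant2n(j/k)^{1/b}$. Consequently, a fixed alphabet carries arbitrarily long almost affine codes with $k/n$ and $d_1/n$ bounded away from $0$ if and only if its size is a prime power.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{nullity}(b) to $M_C^*$. For prime powers, use the Gilbert--Varshamov bound for linear codes.
\end{proof}

\section{The two-party wire-tap channel}\label{wire}

Now $q\geqslant2$ is arbitrary again. When $q$ is not a prime power, $b$ is the constant of Theorem~\ref{nullity}. Entropies are taken to the base $q$.

\subsection{Almost affine schemes}

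\begin{definition}
An almost affine scheme of length $n$ assigns pairwise disjoint almost affine codes $C_{\bm m}\subset A^E$, all with the same matroid, to the messages $\bm m$. To send $\bm m$, one transmits a word $\bm w\in C_{\bm m}$, chosen uniformly and independently of everything else.
\end{definition}

Coset coding with a linear code is an example. So is the scheme of~\cite{JV1,JV2}, which we call the \emph{standard scheme}. It is given by an almost affine code $C$ of dimension $k$, a basis $B$ of $M_C$, and a Latin square $\varphi:A\times A\to A$. The message is uniform in $A^{E\setminus B}$. The code $C_{\bm m}$ arises from $C$ on replacing each symbol $c_i$, $i\notin B$, by $\varphi(c_i,m_i)$.

Suppose that the intruder knows $\bm m_X$, where $X\subset E\setminus B$, and put $s=n-k-|X|$. Let $D$ be the union of the codes of the messages that agree with $\bm m$ on $X$. It is shown in~\cite{JV2} that $D$ is almost affine of dimension $k+s$, and that~\eqref{eq:JV} holds for
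\[\Delta_\mu=n-k-\min_{|Y|=\mu}H(\bm m\mid\bm m_X,\bm w_Y).\]
Here $(\sigma_j)$ is the profile of the pair $(D,C_{\bm m})$, which does not depend on $\bm m$, and $\sigma_{s+1}=\infty$. Equivalently,
\begin{equation}\label{eq:max}
\Delta_\mu=|X|+\max_{|Y|=\mu}\rho(Y).
\end{equation}

\subsection{Profiles of pairs of codes}

The bounds below hold for all pairs, whether or not they come from a scheme.

\begin{proposition}\label{pairs}
Let $(D,C)$ be a pair of almost affine codes of length $n$ and dimensions $k+s$ and $k$. Then $\sigma_j\leqslant k+j$ for $1\leqslant j\leqslant s$. If $q$ is not a prime power, then also
\[\sigma_j\leqslant2n\left(\frac js\right)^{1/b},\qquad\max_{|Y|=\mu}\rho(Y)\geqslant\left\lfloor s\left(\frac\mu{2n}\right)^b\right\rfloor\quad(1\leqslant\mu\leqslant n),\]
and $\sigma_1=O_q(n\log s/\sqrt s)$ for $s\geqslant2$.
\end{proposition}

\begin{proof}
Let $E'$ be a basis of $M_D$. Projection to $E'$ is injective on $D$, hence on $C$. So $M=M_C|E'$ has rank $k$ and corank $s$, and $\rho(Y)=\nu_M(Y)$ for $Y\subset E'$. A basis $B$ of $M$, together with $j$ further elements, gives $\sigma_j\leqslant k+j$. The two displayed bounds follow from Theorem~\ref{nullity}, with $x=\mu/2n$, since $\rho$ is monotone.

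For the last bound we adapt an idea of Davies, Hatzel, Knauer, McCarty and Ueckerdt~\cite{DHKMU}. Assume that $\sigma_1\geqslant3$. For distinct $e,f\in E'\setminus B$, the set $B\cup\{e,f\}$ has nullity $2$, so by Lemma~\ref{lines} it contains at most $q+1$ circuits. Each of them has at least $\sigma_1-2$ elements in $B$. Sampling from $B$ at random, a union bound gives a set $B'\subset B$ that meets all these circuits, for all $e,f$, with
\[|B'|\leqslant\left\lceil\frac{n\ln((q+1)s^2)}{\sigma_1-2}\right\rceil\leqslant\frac{2n\ln((q+1)s^2)}{\sigma_1-2}.\]
Then $M/(B\setminus B')$ has rank $|B'|$ and at least $s$ points.

Over any field, the unit vectors, their differences and the all-one vector represent a matroid that Lemma~\ref{extension} excludes from $\Aq$, once the dimension exceeds $c$. So Theorem~\ref{growth} applies to $\Aq$. It gives $s=O_q(|B'|^2)$, and the bound follows.
\end{proof}

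For comparison, we record what the classical random coding argument of~\cite{OW} gives over a field.

\begin{lemma}\label{random}
Let $q$ be a prime power, and let $0\leqslant k\leqslant n$. There is a linear code of length $n$ and dimension $k$ whose matroid satisfies $|Y|\geqslant k+j-(n+2)/j$ whenever $1\leqslant j\leqslant\nu(Y)$.
\end{lemma}

\begin{proof}
Take a uniformly random $k\times n$ matrix over $\mathbb F_q$. The space $\mathbb F_q^Y$ has at most $4q^{j(|Y|-j)}$ subspaces of dimension $j$. Each is annihilated by the columns in $Y$ with probability $q^{-jk}$. So these columns have nullity at least $j$ with probability at most $4q^{-j(j+k-|Y|)}$.

Let $j_Y$ be the least positive $j$ with $j(j+k-|Y|)\geqslant n+3$. With probability at least $1-2^n\cdot4\cdot2^{-n-3}>0$, every $Y$ has nullity less than $j_Y$. Any $k$-dimensional code containing the row space of such a matrix has the stated property.
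\end{proof}

\subsection{Equivocation and capacity}

\begin{theorem}\label{main}
Let $1\leqslant\mu\leqslant n$. In (a) and (b), put $s=n-k-|X|$ and let $1\leqslant j\leqslant s$.
\begin{enumerate}
\item[(a)] Suppose that $q$ is not a prime power. For every standard scheme and every $X$,
\[\sigma_j\leqslant2n\left(\frac js\right)^{1/b}\qquad\text{and}\qquad\Delta_\mu\geqslant|X|+\left\lfloor s\left(\frac\mu{2n}\right)^b\right\rfloor.\]
\item[(b)] Suppose that $q$ is a prime power. For all $k\leqslant n$ there is a standard scheme such that, for every $X$,
\[k+j-\frac{n+2}j\leqslant\sigma_j\leqslant k+j\]
and $\Delta_\mu\leqslant|X|+\max(0,\mu-k)+\sqrt{n+2}$.
\item[(c)] Suppose that $q$ is not a prime power. Consider any almost affine scheme, and any joint distribution of the message $\bm m$ and of finitely valued side information $\bm v$ held by the intruder. Put $\tau=H(\bm m\mid\bm v)$. Then there is a set $Y$ of size $\mu$ with
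\[I(\bm m;\bm w_Y\mid\bm v)\geqslant\frac\tau{2n}\left\lfloor\frac\tau2\left(\frac\mu{2n}\right)^b\right\rfloor.\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from~\eqref{eq:max} and Proposition~\ref{pairs}.

For (b), use the code of Lemma~\ref{random}. As $r_D(Y)\leqslant|Y|$, we have $\rho(Y)\leqslant\nu(Y)$, which gives the lower bound on $\sigma_j$. The upper bound is in Proposition~\ref{pairs}. If $\Delta_\mu=|X|+j$ with $j\geqslant1$, then $\sigma_j\leqslant\mu$. So $j(j+k-\mu)\leqslant n+2$, and $j\leqslant\max(0,\mu-k)+\sqrt{n+2}$.

For (c), let $M$ be the common matroid, $k$ its rank and $B$ a basis. The word $\bm w_B$ is uniform and independent of $(\bm m,\bm v)$. Since $\bm w$ determines $\bm m$, we have $H(\bm w\mid\bm v)=\tau+k$. Order $E$ with $B$ first, and for $e\notin B$ put
\[\theta_e=H\big(w_e\mid\bm v,\,(w_f)_{f<e}\big)\in[0,1].\]
By the chain rule the $\theta_e$ add up to $\tau$. So $E'=\{e\notin B,\ \theta_e\geqslant\tau/2n\}$ has at least $\tau/2$ elements. Theorem~\ref{nullity}(a), applied to $M|(B\cup E')$, gives $Y\subset B\cup E'$ with
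\[|Y|\leqslant\mu\qquad\text{and}\qquad\nu(Y)\geqslant\left\lfloor\frac\tau2\left(\frac\mu{2n}\right)^b\right\rfloor.\]

For $e\in Y$, let $Y_e$ be the set of elements of $Y$ before $e$. Exactly $\nu(Y)$ elements $e$ are spanned by $Y_e$, and they all lie in $E'$. For each of them, $w_e$ is determined by $\bm m$ and $\bm w_{Y_e}$. Hence
\[I(\bm m;w_e\mid\bm v,\bm w_{Y_e})=H(w_e\mid\bm v,\bm w_{Y_e})\geqslant\theta_e\geqslant\frac\tau{2n}.\]
The other terms in the chain rule for $I(\bm m;\bm w_Y\mid\bm v)$ are nonnegative. Enlarging $Y$ to size $\mu$ does not decrease the information.
\end{proof}

Fix $A$ and $0<\alpha<1$. Call a rate $R\geqslant0$ achievable if there are almost affine schemes over $A$ of lengths $n\to\infty$, with messages and side information, such that
\[H(\bm m\mid\bm v)\geqslant Rn-o(n)\qquad\text{and}\qquad\max_{|Y|\leqslant\alpha n}I(\bm m;\bm w_Y\mid\bm v)=o(n).\]
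The secrecy capacity is the supremum of the achievable rates.

\begin{corollary}\label{capacity}
The secrecy capacity of almost affine schemes is $1-\alpha$ if $q$ is a prime power, and $0$ otherwise.
\end{corollary}

\begin{proof}
Every scheme has $H(\bm m\mid\bm v)\leqslant I(\bm m;\bm w_Y\mid\bm v)+n-|Y|$, so $R\leqslant1-\alpha$. For a prime power, Theorem~\ref{main}(b), with $k=\lceil\alpha n\rceil$ and $X=\emptyset$, reaches this rate with leakage at most $\sqrt{n+2}$. For any other $q$, Theorem~\ref{main}(c) gives leakage at least $\frac14R^2(\alpha/2)^bn-o(n)$, which forces $R=0$.
\end{proof}

\begin{remark}
{\rm The loss comes from the almost affine condition and not from the channel. Write $q$ as a product of prime powers, and run a scheme from Theorem~\ref{main}(b) independently on each factor. This reaches the rate $1-\alpha$ with leakage at most $\sqrt{n+2}$. If $q$ is not a prime power, Corollary~\ref{capacity} shows that for large $n$ the factors cannot all have the same matroid.}
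\end{remark}

\subsection{An example}

Let $A=\Z/q\Z$, and take a connected graph with $n$ edges, oriented arbitrarily. The words $(x_j-x_i)_{ij}$, where the $x_i\in A$ are attached to the vertices, form an almost affine code. Its matroid is the cycle matroid of the graph. In the standard scheme with $X=\emptyset$, the number $\sigma_1$ is the girth.

There are connected cubic graphs whose girth is of order $\log n$. They give schemes of rate greater than $1/3$ over every alphabet, and these leak nothing until the intruder makes a logarithmic number of taps. In particular, Theorem~\ref{main}(a) would be false with $b=1$. When $q$ is not a prime power, the largest $\sigma_1$ among standard schemes with $s\geqslant n/3$ thus lies between the orders $\log n$ and $\sqrt n\log n$, by Proposition~\ref{pairs}. We have not closed this gap.

The complete graph on $\{0,\dots,m\}$, $m\geqslant3$, shows the obstruction of Lemma~\ref{extension} in its simplest form. Normalize $x_0=0$, and append the symbol $x_1+\dots+x_m$. For prime $q$ the longer code is linear. For $q=6$, fix $x_2-x_1$ and $x_3,\dots,x_m$. The new symbol is then $2x_1$ plus a constant. It takes three values, so the longer code is not almost affine.

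\end{document}
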